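# Infinite Dispersion and Worst-Case Second-Order Bounds for the Arbitrarily-Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal approximation is shown to fail for some finite-alphabet arbitrarily-varying channels (AVCs) with a state constraint, under deterministic coding and average probability of error. An explicit channel with four inputs, five states, and two outputs is given for which the best code of length $n$ falls short of $nC$ by $\Theta(n^{3/4})$ nats, at every fixed error probability below $1/5$. The same holds for all nearby channels. This order is the worst possible: every non-symmetrizable AVC with strictly feasible cost constraints has a gap of $O(n^{3/4})$. Under a regularity condition, and when the capacity is below the random code capacity, two linear programs decide whether the gap at these error probabilities is $O(n^{1/2})$, $\Theta(n^{2/3})$, or $\Theta(n^{3/4})$. A gap of order $n^{2/3}$ can occur even when the two capacities are equal.

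## I. Introduction

A jammer who knows the codebook can imitate the transmitter, leaving the receiver with two plausible messages. The arbitrarily-varying channel (AVC) [1] models this threat. Csiszár and Narayan [2] showed that, without shared randomness, the transmitter must use an input distribution that the jammer cannot afford to imitate. The resulting capacity $C$ can be smaller than the random code capacity $C_r$ of [3].

In this paper we ask how slowly $C$ can be approached. For a discrete memoryless channel, the best code of length $n$ falls short of $nC$ by $O(\sqrt n)$, with a coefficient given by the dispersion [4], [5]. Results on the same scale are known for compound channels [6], for AVCs with shared randomness [7], and for joint source-channel coding over AVCs [8]. The closest work is that of Kosut and Kliewer [9], who proved a normal approximation for deterministic codes. Their achievability bound requires an optimal input distribution whose symmetrization cost strictly exceeds the jammer's budget, and their converse has leading term $nC_r$. We show that their achievability bound cannot be extended to all non-symmetrizable AVCs, with any finite dispersion. Among such channels with strictly feasible cost constraints, and at any fixed error probability below $1/5$, the worst-case gap has order $n^{1/2}$ for two input letters, $n^{2/3}$ for three, and $n^{3/4}$ for four or more. We determine these orders, but not their leading constants.

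The larger gaps come from letters that the optimal input distribution does not use, but that a code needs in order to expose an imitation. At rate $C-t$, a code may be able to afford these letters only with frequency $O(t)$, and to exceed the jammer's budget only by $O(t)$. The jammer can then confine a bias of order $t$ to the roughly $nt^2$ positions where both the true and the false codeword carry a rare letter. Detecting this bias requires $nt^4\gtrsim1$. Our converse makes this argument work for arbitrary codes, by perturbing the symmetrization attack of Ericson [10] and of [2]. It exploits the independence of two randomly drawn codewords in each coordinate, a structure also used for list decoding in [11]. Unused letters matter in a different way for the exotic channels of [5], where they give a gain of order $n^{1/3}$ at error probabilities above $1/2$.

## II. Preliminaries

### A. Notation

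All alphabets are finite, and logarithms are natural. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$, $\mathcal P_n(\mathcal X)$ for the types of length $n$, and $T(P)$ for a type class. Given cost functions $g$ on $\mathcal X$ and $\ell$ on $\mathcal S$, the sets $\mathcal P(\mathcal X,\Gamma)$ and $\mathcal P(\mathcal S,\Lambda)$ consist of the distributions with expected cost at most $\Gamma$ and $\Lambda$. An input distribution $P$ and a channel $V$ have joint distribution $P\times V$, output distribution $PV$, and mutual information $I(P,V)$. For a channel $W(y|x,s)$, let $(QW)(y|x)=\sum_sQ(s)W(y|x,s)$. The mutual information of a joint type is denoted $\hat I$.

The symbols $c,K$ denote positive constants that may change from line to line. They depend only on the channel and on parameters declared fixed. The symbol $\pi_n$ denotes a factor bounded by a fixed power of $n+1$.

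We use two standard type bounds [12]. Let $X^n$ be uniform on $T(P)$. For any fixed sequence $y^n$,
$$\mathbb P\big(\hat I(X^n;y^n)\ge\xi\big)\le\pi_ne^{-n\xi}.\tag{1}$$
If $\bar x^n,s^n$ are fixed, $Y^n\sim W^n(\cdot|X^n,s^n)$, and $J$ is the joint type of $(X^n,\bar x^n,s^n,Y^n)$, then
$$\mathbb P\big(D(J\|P\times J_{\bar XS}\times W)\ge\xi\big)\le\pi_ne^{-n\xi},\tag{2}$$
where the second argument is the distribution $P(x)J_{\bar XS}(\bar x,s)W(y|x,s)$.

### B. Problem Description

An $(M,n,\epsilon)$ code consists of codewords $c_1,\dots,c_M\in\mathcal X^n$, each of total cost at most $n\Gamma$, and a decoder $\psi$, such that
$$\frac1M\sum_{m=1}^MW^n(\psi\ne m\,|\,c_m,s^n)\le\epsilon$$
for every *admissible* $s^n$, meaning $\sum_i\ell(s_i)\le n\Lambda$. Let $M^\star(n,\epsilon)$ be the largest such $M$. Define
$$I(P)=\min_{Q\in\mathcal P(\mathcal S,\Lambda)}I(P,QW).$$
This function is continuous, concave, and nonnegative.

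A *kernel* is a conditional distribution $U(s|x)$. Its cost and its asymmetry are
$$\ell(P,U)=\sum_{x,s}P(x)U(s|x)\ell(s),$$
$$A_U(x,x',y)=\sum_sU(s|x')W(y|x,s)-\sum_sU(s|x)W(y|x',s).$$
We say that $U$ *symmetrizes* a pair of distinct letters $x,x'$ if $A_U(x,x',\cdot)=0$. Let $\mathcal U$ be the polytope of kernels that symmetrize every pair.

For $j\in\{0,1,2\}$, let $\Lambda_j(P)$ be the minimum of $\ell(P,U)$ over kernels that symmetrize every pair having at most $j$ letters outside the support of $P$. This is a linear program, with value $\infty$ if it is infeasible. Clearly $\Lambda_0\le\Lambda_1\le\Lambda_2$. The function $\Lambda_2(P)=\min_{U\in\mathcal U}\ell(P,U)$ is either identically infinite, or concave and Lipschitz.

Throughout, we assume that the constraints are strictly feasible ($\Gamma>\min g$ and $\Lambda>\min\ell$) and that the AVC is *non-symmetrizable* ($\Lambda_2(P)>\Lambda$ for some $P\in\mathcal P(\mathcal X,\Gamma)$). By perturbing such a $P$, we may fix $\sigma>0$ and a distribution $P^\circ$ with full support, expected cost below $\Gamma$, and $\Lambda_2(P^\circ)\ge\Lambda+\sigma$. Let
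$$\mathcal F=\{P\in\mathcal P(\mathcal X,\Gamma):\Lambda_2(P)\ge\Lambda\}.$$
By [2] and [3], the capacity and the random code capacity are
$$C=\max_{P\in\mathcal F}I(P)>0,\qquad C_r=\max_{P\in\mathcal P(\mathcal X,\Gamma)}I(P).\tag{3}$$
A maximizer in the first expression is called *optimal*.

*Remark 1:* The symmetrization cost used in [2] is $\Lambda_2$, while that used in [9] is $\Lambda_0$. They agree on distributions with full support, and so give the same supremum in (3). The achievability bound of [9] assumes $\Lambda_0(P^\star)>\Lambda$ for an optimal $P^\star$.

## III. Finite Blocklength Achievability Bound

For functions on $\mathcal X\times\mathcal X\times\mathcal Y$, let
$$\langle f,f'\rangle_P=\sum_{x,x',y}P(x)P(x')f(x,x',y)f'(x,x',y).$$
We measure the distance of $P$ from symmetrizability by
$$\Delta(P)=\min_{U:\ \ell(P,U)\le\Lambda}\langle A_U,A_U\rangle_P.\tag{4}$$
The following bound is uniform in $P$, so it may be applied when some letter probabilities vanish with $n$.

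**Theorem 1:** Fix $r>0$. There are $c,K>0$ such that, for every $n$, every $t\in(0,c]$, and every $P\in\mathcal P_n(\mathcal X)\cap\mathcal P(\mathcal X,\Gamma)$ with $I(P)\ge r$, there is an $(M,n,\epsilon)$ code with
$$\log M\ge n(I(P)-t),\qquad\epsilon\le K\big(e^{-n\Delta(P)/32}+e^{-cnt^2}\big).\tag{5}$$

As in [2] and [9], the decoder combines a typical set with a pairwise test. Let
$$\mathcal J_P=\{P\times QW:Q\in\mathcal P(\mathcal S,\Lambda)\}.$$
Let $\mathcal A$ be the set of pairs $(x^n,y^n)$ with $\hat I(x^n;y^n)\ge I(P)-t/2$ whose joint type is within $\ell_1$ distance $\eta$ of $\mathcal J_P$, where $\eta$ is given by Lemma 4 below. Let $f=A_U$ for a minimizer $U$ in (4), and put
$$Z(x^n,\bar x^n,y^n)=\sum_if(x_i,\bar x_i,y_i).$$
*The decoder outputs $m$ if $(c_m,y^n)\in\mathcal A$ and $Z(c_m,c_j,y^n)>0$ for every $j\ne m$ with $(c_j,y^n)\in\mathcal A$.* Since $f$ is antisymmetric in its first two arguments, at most one message qualifies.

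*Remark 2:* The bound in [9, Thm. 1] multiplies the worst pairwise error probability by a factor of order $n$. Here that would cost a power of $\log n$ in the gap to capacity. Lemma 4 allows us to replace this factor by a constant.

The proof uses three lemmas. The first is a variant of [2, Lemma A1] and [9, Lemma 2].

**Lemma 2:** Let $F_1,\dots,F_M\in[0,b]$ be adapted to a filtration, and let $\bar F_m$ be the conditional mean of $F_m$ given the past. Then
$$\mathbb P\Big(\sum_mF_m>2\sum_m\bar F_m+bu\Big)\le e^{-u}.$$

*Proof:* Since $e^z\le1+2z$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\{\sum_m(F_m-2\bar F_m)/b\}\le1$. Apply Markov's inequality. ∎

**Lemma 3:** Let $X^n$ be uniform on $T(P)$, and let $Y^n\sim W^n(\cdot|X^n,s^n)$. For any real functions $z_1,\dots,z_n$,
$$\mathbb P\Big(\sum_iz_i(X_i,Y_i)\le0\Big)\le\Big(\frac1n\sum_{i,x,y}P(x)W(y|x,s_i)e^{-z_i(x,y)}\Big)^{n/2}.$$

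*Proof:* The probability is at most $\mathbb E\prod_i\phi_i(X_i)$, where $\phi_i(x)=\sum_yW(y|x,s_i)e^{-z_i(x,y)/2}$. By the inequality of Carlen, Lieb, and Loss [13, Thm. 1.1], the permanent of an $n\times n$ matrix is at most $n!/n^{n/2}$ times the product of the Euclidean norms of its columns. Since $X^n$ is a uniform permutation of a fixed sequence, this gives
$$\mathbb E\prod_i\phi_i(X_i)\le\prod_i\Big(\sum_xP(x)\phi_i(x)^2\Big)^{1/2}.$$
Now apply Jensen's inequality to $\phi_i(x)^2$, and the arithmetic-geometric mean inequality to the product. ∎

**Lemma 4:** For every $r>0$ there is $\eta>0$ with the following property. Suppose $I(P)\ge r$, and $(X,\bar X,S,Y)\sim J$ satisfies

- $J_X=J_{\bar X}=P$ and $J_S\in\mathcal P(\mathcal S,\Lambda)$,
- $D(J\|P\times J_{\bar XS}\times W)\le\eta$,
- $J_{\bar XY}$ is within $\ell_1$ distance $\eta$ of $\mathcal J_P$.

Then $I(\bar X;S)>I(P)+\eta$.

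*Proof:* Suppose not. By compactness and Pinsker's inequality, some $P$ and $J$ satisfy the hypotheses with $\eta=0$ and have $I(\bar X;S)\le I(P)$. Then $X$ is independent of $(\bar X,S)$, the Markov chain $\bar X-S-(X,Y)$ holds, and both $J_{XY}$ and $J_{\bar XY}$ lie in $\mathcal J_P$. Hence
$$I(P)\le I(\bar X;Y)\le I(\bar X;X,Y)\le I(\bar X;S)\le I(P).$$
It follows that $I(\bar X;Y)=I(P)$, and that $X$ and $\bar X$ are conditionally independent given $Y$.

Every distribution on the segment from $J_{\bar XY}$ to $J_{XY}$ lies in $\mathcal J_P$ and has marginals $P$ and $J_Y$. Thus $J_{\bar XY}$ minimizes $D(\cdot\|P\times J_Y)$ on this segment. The Pythagorean inequality for relative entropy [14] gives
$$D(J_{XY}\|P\times J_Y)\ge D(J_{XY}\|J_{\bar XY})+I(P).$$
Therefore
$$
\begin{aligned}
I(P)&\le\sum_{x,y}J_{XY}(x,y)\log\frac{J_{\bar XY}(x,y)}{P(x)J_Y(y)}
\le\log\sum_{x,y}\frac{J_{XY}(x,y)J_{\bar XY}(x,y)}{P(x)J_Y(y)}\\
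&=\log\sum_x\frac{\mathbb P(X=x,\bar X=x)}{P(x)}=0,
\end{aligned}
$$
where the sums run over points of positive probability. The second inequality is Jensen's. The first equality uses conditional independence given $Y$, and the second uses the independence of $X$ and $\bar X$. This contradicts $I(P)\ge r$. ∎

*Proof of Thm. 1:* Take $c\le\min\{1,r/2\}$. We may assume that $nt^2\ge1$ and that $n$ exceeds any given constant, since otherwise the error bound in (5) exceeds one for large $K$. Let $M=\lceil e^{n(I(P)-t)}\rceil$. Fix an admissible $s^n$, with type $Q$, and let $(X^n,Y^n)$ be as in Lemma 3.

We first bound the probability that the true codeword is atypical. Let $\imath(x;y)$ be the information density of $P\times QW$. Under this distribution, $\mathbb E\imath\ge I(P)$, $\mathbb Ee^{-\imath}\le1$, and $\mathbb Ee^{\imath}\le|\mathcal X|$. For $0\le\mu\le1/2$, Taylor's theorem gives $e^{-\mu z}\le1-\mu z+\frac32\mu^2(e^z+e^{-z})$, so
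$$\mathbb Ee^{-\mu\imath}\le\exp\{-\mu I(P)+3|\mathcal X|\mu^2\}.$$
Moreover $n\hat I(X^n;Y^n)\ge\sum_i\imath(X_i;Y_i)$, because the difference is $n$ times a conditional relative entropy. Apply Lemma 3 with $z_i=\mu(\imath-I(P)+t/2)$ and $\mu=t/(12|\mathcal X|)$. Together with (2) and Pinsker's inequality, this yields
$$\mathbb P\big((X^n,Y^n)\notin\mathcal A\big)\le p:=e^{-nt^2/(96|\mathcal X|)}+\pi_ne^{-n\eta^2/2}.\tag{6}$$

Next, for a competing codeword $\bar x^n\in T(P)$, define
$$q(\bar x^n)=\mathbb P\big((\bar x^n,Y^n)\in\mathcal A,\ Z(X^n,\bar x^n,Y^n)\le0\big).$$
Let $U$ be the conditional type of $s^n$ given $\bar x^n$. It is feasible in (4), so first-order optimality of $f$ gives $\langle A_U,f\rangle_P\ge\Delta(P)$. Consider the distribution $P(x)P(x')\sum_sU(s|x')W(y|x,s)$. By antisymmetry, $f$ has mean $\frac12\langle A_U,f\rangle_P$ under it. Its second moment is at most $\langle f,f\rangle_P=\Delta(P)$. Since $|f|\le1$ and $e^{-z}\le1-z+z^2$ for $|z|\le1$, Lemma 3 with $z_i=f(\cdot,\bar x_i,\cdot)/4$ gives
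$$q(\bar x^n)\le\big(1-\Delta(P)/16\big)^{n/2}\le e^{-n\Delta(P)/32}.\tag{7}$$
Call $\bar x^n$ *exceptional* if $\hat I(\bar x^n;s^n)>I(P)+\eta$. If $\bar x^n$ is not exceptional, then by Lemma 4 the event $(\bar x^n,Y^n)\in\mathcal A$ forces the divergence in (2) to exceed $\eta$. In that case
$$q(\bar x^n)\le\pi_ne^{-n\eta}.\tag{8}$$

Now draw $C_1,\dots,C_M$ independently and uniformly from $T(P)$. Put
$$u=n(1+\log|\mathcal S|),\qquad N_0=\lceil2(1+\log|\mathcal S|)/\eta\rceil.$$
By (1), the probability of having at least $N_0$ exceptional codewords is at most
$$\big(M\pi_ne^{-n(I(P)+\eta)}\big)^{N_0}\le e^{-nN_0\eta/2}\le e^{-u}.$$
Also by (1), $M\,\mathbb Eq(C_1)\le\pi_ne^{-nt/2}$. We bound the exceptional codewords by (7), and the others by (8) and Lemma 2. With probability at least $1-2e^{-u}$,
$$\Sigma:=\sum_jq(C_j)\le N_0e^{-n\Delta(P)/32}+\pi_ne^{-nt/2}+\pi_ne^{-n\eta}.\tag{9}$$

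Following [9], we split the competitors by index. Given the codebook, and given that $m$ is sent, let $F_m$ be the probability that $C_m$ is atypical or fails the test against some typical $C_j$ with $j<m$. Then $F_m$ is a function of $C_1,\dots,C_m$. Its conditional mean given $C_1,\dots,C_{m-1}$ is at most $p+\sum_{j<m}q(C_j)\le p+\Sigma$. Apply Lemma 2 to these variables, and again in reverse order for $j>m$. With probability at least $1-2e^{-u}$, the average error probability under $s^n$ is at most
$$4p+4\Sigma+2u/M.\tag{10}$$
Since $4|\mathcal S|^ne^{-u}<1$, some codebook satisfies (9) and (10) for all admissible $s^n$. Finally, $n^{-1/2}\le t\le1$ and $M\ge e^{nr/2}$. Thus, apart from the first term of (9), every term contributing to (10) is at most $Ke^{-cnt^2}$. ∎

## IV. Second-Order Bounds

Define
$$G_\theta(n,\epsilon)=n^{1-1/\theta}\big(\log\tfrac1\epsilon\big)^{1/\theta}.$$
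We call an AVC *regular* if all transition probabilities are positive, the optimal distribution $P^\star$ is unique, and the set $\mathcal B=\{x:P^\star(x)=0\}$ satisfies
$$P(\mathcal B)\le K\,(C-I(P))\quad\text{for all }P\in\mathcal F.\tag{11}$$
Condition (11) says that placing mass on the unused letters costs rate to first order.

**Theorem 5:** Consider a regular AVC with $\Lambda_{k-1}(P^\star)<\Lambda$, where $k\in\{1,2\}$. Suppose that, for some $\alpha\in(0,1]$ with $k+2\alpha>2$,
$$\Lambda_2(P)-\Lambda\le K\,(C-I(P))^\alpha\quad\text{for all }P\in\mathcal F.\tag{12}$$
Fix $\epsilon_0<1/5$. There are $c,K>0$ such that, for all $\epsilon\in(0,\epsilon_0]$ and $n\ge K\log(1/\epsilon)$,
$$\log M^\star(n,\epsilon)\le nC-c\,G_{k+2\alpha}(n,\epsilon).$$
If $C<C_r$, then (12) holds with $\alpha=1$.

The next theorem needs only the standing assumptions of Sec. II. Its hypothesis always holds with $k=2$.

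**Theorem 6:** Suppose that $\Lambda_k(P^\star)\ge\Lambda$ for some optimal $P^\star$, where $k\in\{0,1,2\}$. There is $K$ such that, for all $n\ge1$ and $\epsilon\in(0,1/2]$,
$$\log M^\star(n,\epsilon)\ge nC-K\,G_{k+2}(n,\epsilon).$$

Combining the two theorems gives the following classification.

**Corollary 7:** Consider a regular AVC with $C<C_r$. For fixed $\epsilon\in(0,1/5)$,
$$nC-\log M^\star(n,\epsilon)\ \begin{cases}\le O(n^{1/2}),&\Lambda\le\Lambda_0(P^\star),\\=\Theta(n^{2/3}),&\Lambda_0(P^\star)<\Lambda\le\Lambda_1(P^\star),\\=\Theta(n^{3/4}),&\Lambda_1(P^\star)<\Lambda.\end{cases}$$

The theorems also allow $\epsilon$ to be exponentially small in $n$. In the last two cases, they show that the error exponent at rate $C-t$ is respectively $\Theta(t^3)$ and $\Theta(t^4)$ as $t\to0$.

**Corollary 8:** Fix $\epsilon\in(0,1/5)$, and let $\theta=\min\{|\mathcal X|,4\}$. Under the standing assumptions,
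$$nC-\log M^\star(n,\epsilon)\le O(n^{1-1/\theta}),$$
and for every $|\mathcal X|\ge2$ some AVC attains this order. For $|\mathcal X|\in\{3,4\}$, $|\mathcal S|=5$, $|\mathcal Y|=2$, and no input constraint, it is attained on a nonempty open set of parameters $(W,\ell,\Lambda)$.

We now give three examples. None has an input constraint.

*Example 1 (Gap of order $n^{3/4}$):* Let $\mathcal X=\{0,1,a,b\}$, $\mathcal S=\{0,1,2,3,4\}$, $\mathcal Y=\{0,1\}$, and
$$W(1|x,s)=\frac{14+v(x,s)}{30},\qquad\ell(s)=24-\lambda(s),\qquad\Lambda=24-\gamma,$$
with the following values.

| $s$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $v(0,s)$ | 0 | 0 | 0 | 0 | 0 |
| $v(1,s)$ | 2 | 12 | 0 | 0 | −4 |
| $v(a,s)$ | 1 | 2 | 2 | 2 | −10 |
| $v(b,s)$ | 1 | −4 | 8 | −4 | −4 |
| $\lambda(s)$ | $\gamma$ | 24 | 0 | 0 | $-2\gamma$ |

This example has $\gamma=9$. For later use, we carry out the calculations for $\gamma\in\{9,10\}$. Every state satisfies
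$$\lambda\le\tfrac\gamma2v(1,\cdot),\quad\lambda\le16-2v(b,\cdot),\quad v(a,\cdot)\le3v(1,\cdot)+2,\quad v(b,\cdot)\ge-4.\tag{13}$$

Given a kernel $U$, put $B(x,x')=\sum_sU(s|x')v(x,s)$ and $\lambda_{x'}=\sum_sU(s|x')\lambda(s)$. Then $U\in\mathcal U$ exactly when $B$ is symmetric. In that case $B(1,0)=B(0,1)=0$, so $\lambda_0\le0$ by (13). Also
$$3B(b,1)+2=3B(1,b)+2\ge B(a,b)=B(b,a)\ge-4.$$
Hence $B(b,1)\ge-2$, and so $\lambda_1\le20$. Both bounds are attained by the following $U^\star\in\mathcal U$.

| $x'$ | $U^\star(\cdot\mid x')$ | $B(\cdot,x')$ | $\lambda_{x'}$ |
|---|---|---|---|
| $0$ | $(4,0,3,5,2)/14$ | $(0,0,0,0)$ | $0$ |
| $1$ | $(0,5,1,0,0)/6$ | $(0,10,2,-2)$ | $20$ |
| $a$ | $(0,1,0,5,0)/6$ | $(0,2,2,-4)$ | $4$ |
| $b$ | $(0,0,0,1,1)/2$ | $(0,-2,-4,-4)$ | $-\gamma$ |

Now modify $U^\star$ so that letter $1$ is mapped to state $1$, and letter $b$ to state $4$. The new kernel symmetrizes every pair except $\{a,b\}$, and has $\lambda_1=24$. Thus, for $P$ with support $\{0,1\}$,
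$$\Lambda_2(P)=24-20P(1),\qquad\Lambda_1(P)\le24-24P(1).\tag{14}$$
In particular, the standing assumptions hold.

To find the capacity, let $H$ be the binary entropy function, and define
$$d(u)=\log2-H\Big(\frac12+\frac u{30}\Big)=\sum_{j\ge1}\frac{(u/15)^{2j}}{2j(2j-1)}.$$
Write $\beta=1-P(0)-P(1)$ and $u=P(0)-P(1)$. The constant state $0$ is admissible, so
$$I(P)\le(1-\beta)d(1)-d(u).\tag{15}$$
If $Q\in\mathcal P(\mathcal S,\Lambda)$, then $\mathbb E_Q\lambda\ge\gamma$, so $\mathbb E_Qv(1,S)\ge2$ by (13). Equality forces $Q(1)=0$, and then $Q(0)=1$. For $P$ with support $\{0,1\}$, the mutual information is strictly increasing in $\mathbb E_Qv(1,S)$ on this range. For such $P$, therefore, (15) holds with equality, and the constant state $0$ is the unique minimizer. It follows that $C_r=d(1)$.

Let $u_0=1-\gamma/10$. For $P\in\mathcal F$, the inequality $\ell(P,U^\star)\ge\Lambda$ gives $P(1)\le\gamma/20+\beta/2$, so $u\ge u_0-2\beta$. The series shows that $0\le d'(u_0)\le2u_0d(1)\le d(1)/5$. By (15) and the convexity of $d$,
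$$I(P)\le d(1)-d(u_0)-\tfrac35d(1)\beta\quad\text{for all }P\in\mathcal F.$$
When $\beta=0$, equality holds only at $u=u_0$, which is feasible by (14). Therefore $C=d(1)-d(u_0)$, the unique optimal distribution is $P^\star=(1-\gamma/20,\gamma/20,0,0)$, and the channel is regular. By (14), $\Lambda_1(P^\star)<\Lambda=\Lambda_2(P^\star)$.

For $\gamma=9$ we have $C<C_r$. By Corollary 7, for every fixed $\epsilon\in(0,1/5)$,
$$\log M^\star(n,\epsilon)=n\big[H(\tfrac{151}{300})-H(\tfrac8{15})\big]-\Theta(n^{3/4}).$$

*Example 2 (Three inputs):* In Example 1, delete the letter $a$, and set $v(1,4)=-2$ and $\lambda(4)=-\gamma$, with $\gamma=9$. The first two inequalities in (13) still hold. Symmetry now gives $B(b,1)=B(1,b)\ge-2$ directly. Take $U^\star(\cdot|0)=(4,0,3,3,4)/14$, keep $U^\star(\cdot|1)$, and map $b$ to state $4$. The remaining entries of $B$ and the values $\lambda_{x'}$ are unchanged, so the same calculation gives the same $C$, $C_r$, and $P^\star$, and shows regularity. Mapping letter $1$ to state $1$ still symmetrizes the pair $\{0,1\}$. Thus $\Lambda_0(P^\star)<\Lambda=\Lambda_1(P^\star)$, and the gap is $\Theta(n^{2/3})$ for fixed $\epsilon\in(0,1/5)$.

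*Example 3 (Equal capacities):* Take $\gamma=10$ in Example 1, so that $C=C_r$. By (15), $C-I(P)\ge c(\beta+u^2)$. Since $\Lambda_2$ is Lipschitz and $\Lambda_2(P^\star)=\Lambda$, condition (12) holds with $\alpha=1/2$. Thm. 5 with $k=2$ gives a gap of at least $cn^{2/3}$ for fixed $\epsilon\in(0,1/5)$.

For a matching bound, let $n\ge t^{-2}$, and take a type $P$ within $1/n$ of
$$\big(\tfrac12+\sqrt t-2t,\ \tfrac12-\sqrt t,\ t,\ t\big).$$
By concavity and the equality case of (15), $I(P)\ge C-Kt$. By (14), $\Lambda_2(P)\ge\Lambda+c\sqrt t$ for small $t$. Lemma 11 below shows that any kernel feasible in (4) has $\max|A_U|\ge c\sqrt t$. Every pair has weight at least $ct^2$, so $\Delta(P)\ge ct^3$. By Lemma 12 below, the gap is $\Theta(n^{2/3})$. Thus the strict inequality assumed in [9, Corollary 5] cannot be replaced by the condition $C=C_r$.

The proofs of Thms. 5 and 6 need two lemmas each. The first quantifies the effect of an approximate symmetrization attack. Let
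$$\varphi(D)=1-\sqrt{1-e^{-D}},$$
which is convex and decreasing.

**Lemma 9:** Consider an $(M,n,\epsilon)$ code, a nonempty set of messages $\mathcal N$, and kernels $U_1,\dots,U_n$. For $j\in\mathcal N$, draw the states independently as $S_i\sim U_i(\cdot|c_{ji})$. Suppose that their expected total cost is at most $n(\Lambda-t)$ for every such $j$, where $t>0$. Let $R_{mj}$ be the resulting output distribution when $m$ is sent, and let $\bar D$ be the average of $D(R_{mj}\|R_{jm})$ over $(m,j)\in\mathcal N^2$. Then
$$\frac{|\mathcal N|}{2M}\varphi(\bar D)\le\epsilon+e^{-cnt^2}+\frac1{2M}.$$

*Proof:* Let the jammer choose $j$ uniformly from $\mathcal N$. By Hoeffding's inequality, the state sequence is inadmissible with probability at most $e^{-cnt^2}$. Hence
$$\frac1{M|\mathcal N|}\sum_{m,j\in\mathcal N}R_{mj}(\psi\ne m)\le\epsilon+e^{-cnt^2}.$$
The Bretagnolle–Huber inequality [15] bounds total variation distance by $\sqrt{1-e^{-D}}$. Thus, for $m\ne j$,
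$$R_{mj}(\psi\ne m)+R_{jm}(\psi\ne j)\ge\varphi\big(D(R_{mj}\|R_{jm})\big).$$
Summing over ordered pairs, and using Jensen's inequality and $\varphi(0)=1$, gives
$$2\sum_{m,j\in\mathcal N}R_{mj}(\psi\ne m)\ge|\mathcal N|^2\varphi(\bar D)-|\mathcal N|.\qquad∎$$

The next lemma supplies kernels that do not depend on the type of the codeword. This is needed at fixed $\epsilon$, since every constant-composition subcode may contain a vanishing fraction of the messages. Under the hypotheses of Thm. 5, write $h(P,U)=\ell(P,U)-\Lambda$. Let $\tilde U$ attain $\Lambda_{k-1}(P^\star)$, and define $\rho>0$ by $h(P^\star,\tilde U)=-3\rho$.

**Lemma 10:** Under the hypotheses of Thm. 5, there is $K_0$ with the following property. For every sufficiently small $t>0$, with $\delta=K_0t^\alpha$, there are $U\in\mathcal U$ and $z\in[0,1]$ such that
$$\Phi(P):=h(P,U)+z\big[\delta\,(h(P,\tilde U)+\rho)+t^{\alpha-1}P(\mathcal B)\big]\tag{16}$$
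is less than $-2t$ on the set $\mathcal K=\{P\in\mathcal P(\mathcal X,\Gamma):I(P)\ge C-2t\}$.

*Proof:* By (12), $\mathcal U$ is nonempty. The expression (16) is affine in $P$ and affine in $(U,z)$, and both range over compact convex sets. By the minimax theorem, it suffices to find a suitable $(U,z)$ for each $P\in\mathcal K$ separately. Let $U$ attain $\Lambda_2(P)$. If $\Lambda_2(P)<\Lambda-2t$, take $z=0$.

Otherwise, let $P'=(1-2t/\sigma)P+(2t/\sigma)P^\circ$. By concavity, $P'\in\mathcal F$ and $I(P')\ge C-Kt$. Apply (11) and (12) to $P'$. Since $\|P-P'\|_1\le Kt$ and $\Lambda_2$ is Lipschitz,
$$P(\mathcal B)\le Kt,\qquad h(P,U)\le Kt^\alpha.$$
By compactness and the uniqueness of $P^\star$, both $P'$ and $P$ tend to $P^\star$ uniformly as $t\to0$. Thus $h(P,\tilde U)\le-2\rho$ for small $t$. Taking $z=1$ gives $\Phi(P)\le(2K-\rho K_0)t^\alpha$, which is less than $-2t$ if $K_0$ is large. ∎

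**Lemma 11:** Let $\nu_j(P,U)$ be the largest value of $|A_U(x,x',y)|$ over all $y$ and all pairs having at most $j$ letters outside the support of $P$. There is $K$ such that, for all $P$, $U$, and $j$,
$$\ell(P,U)\ge\min\{\Lambda_j(P),\Lambda+\sigma\}-K\nu_j(P,U).$$

*Proof:* Hoffman's bound [16] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of the defining linear constraints. Thus, if some kernel symmetrizes all the indicated pairs, then one such kernel lies within distance $K\nu_j(P,U)$ of $U$, and the claim follows. If there is none, then $\nu_j(P,\cdot)$ is bounded away from zero by compactness, and the claim holds for large $K$. There are only finitely many sets of pairs, so one constant suffices. ∎

**Lemma 12:** Let $\theta\ge2$. Suppose that for all sufficiently small $t>0$ and all $n\ge t^{-2}$, some $P\in\mathcal P_n(\mathcal X)\cap\mathcal P(\mathcal X,\Gamma)$ has $I(P)\ge C-Kt$ and $\Delta(P)\ge ct^\theta$. Then there is $K'$ such that $\log M^\star(n,\epsilon)\ge nC-K'G_\theta(n,\epsilon)$ for all $n$ and $\epsilon\in(0,1/2]$.

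*Proof:* Put $t=K_1G_\theta(n,\epsilon)/n$ with $K_1$ large, so that $nt^\theta=K_1^\theta\log(1/\epsilon)\ge1$. If $t$ is below a suitable constant $t_0\le1$, then $n\ge t^{-2}$. Thm. 1 with $r=C/2$ then gives rate at least $C-Kt$ and error probability at most $Ke^{-cnt^\theta}=K\epsilon^{cK_1^\theta}$. Since $\epsilon\le1/2$, this is at most $\epsilon$ when $K_1$ is large enough. If $t\ge t_0$, the claim follows from $M^\star\ge1$ by taking $K'\ge CK_1/t_0$. ∎

*Proof of Thm. 5:* We begin with the last assertion. Suppose $C<C_r$, and let $P_r$ attain $C_r$. Then $P_r\notin\mathcal F$, so $\Lambda_2$ is finite and $w_r:=\Lambda-\Lambda_2(P_r)>0$. For $P\in\mathcal F$, let $w=\Lambda_2(P)-\Lambda$. By concavity, $(w_rP+wP_r)/(w_r+w)$ lies in $\mathcal F$, and so $w_rI(P)+wC_r\le(w_r+w)C$. This rearranges to $w(C_r-C)\le w_r(C-I(P))$, which is (12) with $\alpha=1$.

For the main bound, put
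$$\theta=k+2\alpha,\qquad L=\log(1/\epsilon),\qquad t=c_0(L/n)^{1/\theta},$$
where $c_0$ will be chosen small. The other constants below do not depend on $c_0$. The notation $o(\cdot)$ refers to $n/L\to\infty$ with $c_0$ fixed, uniformly in $\epsilon\le\epsilon_0$. Since $\theta>2$, we have $t\to0$ and $nt^2/L\to\infty$.

Suppose there is an $(M,n,\epsilon)$ code with $\log M\ge n(C-t)$. Then both $e^{-cnt^2}$ and $1/M$ are $o(\epsilon)$. Take $U,z,\delta,\Phi$ from Lemma 10, where we may assume $\delta\le1$. Let $P_m$ be the type of $c_m$, and partition the messages into
$$
\begin{aligned}
\mathcal M_1&=\{m:\Phi(P_m)\ge-2t\},\\
\mathcal M_2&=\{m:\Phi(P_m)<-2t,\ h(P_m,U)\le-2t\},\\
\mathcal M_3&=\{m:\Phi(P_m)<-2t<h(P_m,U)\}.
\end{aligned}
$$
Let $\mu_i=|\mathcal M_i|/M$. We bound the size of each nonempty class with a separate attack.

The first class is defeated by i.i.d. states. The set $\{P\in\mathcal P(\mathcal X,\Gamma):\Phi(P)\ge-2t\}$ is compact, convex, and disjoint from $\mathcal K$. Since $I(P,QW)$ is concave in $P$ and convex in $Q$, the minimax theorem gives a single $Q\in\mathcal P(\mathcal S,\Lambda)$ with $I(P_m,QW)\le C-2t$ for all $m\in\mathcal M_1$. Because $W$ is positive, mutual information is Lipschitz in $Q$. Mixing $Q$ with a cheapest state, with weight a small multiple of $t$, therefore gives a distribution $Q'$ of expected cost at most $\Lambda-ct$ such that $V=Q'W$ satisfies
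$$I(P_m,V)\le C-3t/2\quad\text{for all }m\in\mathcal M_1.$$
States drawn i.i.d. from $Q'$ are admissible with probability $1-o(1)$.

Under this attack, $\sum_i\log[V(Y_i|c_{mi})/(P_mV)(Y_i)]$ has mean $nI(P_m,V)$ and variance at most $Kn$. By Chebyshev's inequality, it exceeds $n(C-5t/4)$ with probability $o(1)$. Hence
$$\sum_{m\in\mathcal M_1}V^n(\psi=m\,|\,c_m)\le o(M)+e^{n(C-5t/4)}\sum_m(P_mV)^n(\psi=m).$$
The last sum is at most the number of types, since the decoding sets are disjoint. The right side is thus at most $o(M)+M\pi_ne^{-nt/4}=o(M)$, and
$$\mu_1\le\epsilon+o(1).\tag{17}$$

The second class can be symmetrized exactly. Lemma 9 with $U_i=U$ has $\bar D=0$, so
$$\mu_2\le2\epsilon+o(1).\tag{18}$$

For $m\in\mathcal M_3$, the bracket in (16) is negative at $P_m$. Therefore $P_m(\mathcal B)\le K_1t$ for a constant $K_1$. Moreover, since $\Phi(P_m)<-2t$, the kernel
$$U'=\frac{U+z\delta\tilde U}{1+z\delta}$$
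satisfies
$$h(P_m,U')\le-t-z\delta\rho/2.\tag{19}$$
The code may concentrate its rare letters in a few coordinates, so we do not use $U'$ everywhere. Let $p_i$ be the fraction of $m\in\mathcal M_3$ with $c_{mi}\in\mathcal B$. Then $\sum_ip_i\le nK_1t$. Put
$$\omega=\max\ell-\min\ell,\qquad K_2=2K_1\omega/\rho,\qquad U_i=\begin{cases}U',&p_i\le K_2t,\\U,&p_i>K_2t.\end{cases}$$
The second case occurs in at most $nK_1/K_2$ coordinates. In each of them, replacing $U'$ by $U$ raises the expected cost by at most $z\delta\omega$. The total increase is at most $nz\delta\rho/2$, so by (19) the cost hypothesis of Lemma 9 holds for $\mathcal N=\mathcal M_3$.

It remains to bound $\bar D$, which is a sum over coordinates. Coordinates that use $U$ contribute nothing. In the others,
$$A_{U'}=\frac{z\delta}{1+z\delta}A_{\tilde U}.$$
The two output distributions in such a coordinate are therefore equal unless at least $k$ of the letters $c_{mi},c_{ji}$ lie in $\mathcal B$. For independent uniform $m,j\in\mathcal M_3$, this event has probability at most $2p_i^k\le2(K_2t)^k$. When it occurs, the relative entropy is bounded by the $\chi^2$ divergence, which is at most $|\mathcal Y|\delta^2/\min W$. Thus
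$$\bar D\le K_3nt^{k+2\alpha}=\xi L,\qquad\text{where }\xi=K_3c_0^\theta.$$
Lemma 9 now gives
$$\mu_3\le(2+o(1))\frac{\epsilon}{\varphi(\xi L)}=(2+o(1))\,\epsilon^{1-\xi}\big(1+\sqrt{1-\epsilon^\xi}\big).\tag{20}$$

As $\xi\to0$, the function $\epsilon^{1-\xi}(1+\sqrt{1-\epsilon^\xi})$ tends to $\epsilon$ uniformly on $(0,\epsilon_0]$. Indeed, convergence is uniform away from zero, and the function is at most $2\sqrt\epsilon$ for $\xi\le1/2$. Since $5\epsilon_0<1$, we may choose $c_0$ small, and then $n/L$ large, so that (17), (18), and (20) give $\mu_1+\mu_2+\mu_3<1$. This is a contradiction. Hence $\log M^\star(n,\epsilon)<n(C-t)=nC-c_0G_\theta(n,\epsilon)$. ∎

*Proof of Thm. 6:* Let $t$ be small and $n\ge t^{-2}$. Put $P_t=(1-t)P^\star+tP^\circ$, and let $P$ be a type with $\|P-P_t\|_\infty\le1/n\le t^2$. By the choice of $P^\circ$, the type $P$ meets the input constraint, and
$$P(x)\ge(1-t)P^\star(x)+ct\quad\text{for all }x.\tag{21}$$
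Since $I$ is concave and nonnegative, $I(P)\ge(1-t)C$.

Let $U$ be any kernel with $\ell(P,U)\le\Lambda$. Applying Lemma 11 at $P^\star$ and at $P^\circ$ gives
$$\Lambda+Kt^2\ge\ell(P_t,U)\ge\Lambda+\sigma t-K\nu_k(P^\star,U)-Kt\max|A_U|.$$
So for small $t$, either $\nu_k(P^\star,U)\ge ct$ or $\max|A_U|\ge c$. By (21), a pair with at most $k$ letters outside the support of $P^\star$ has weight $P(x)P(x')\ge ct^k$, and every pair has weight at least $ct^2$. In either case $\langle A_U,A_U\rangle_P\ge ct^{k+2}$. Hence $\Delta(P)\ge ct^{k+2}$, and Lemma 12 completes the proof. ∎

*Proof of Corollary 8:* Since $C>0$, an optimal distribution uses at least two letters. Thus $\Lambda_k(P^\star)=\Lambda_2(P^\star)$ for $k=\min\{|\mathcal X|-2,2\}$, and Thm. 6 gives the upper bound. For two inputs, it is attained by a binary symmetric channel with a single state [4]. Examples 2 and 1 cover three and four inputs. Larger alphabets follow by duplicating a letter, which does not change $M^\star$.

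It remains to show that the hypotheses of Corollary 7 survive small perturbations of $(W,\ell,\Lambda)$ in Examples 1 and 2. Below, $P^\star$ denotes the unperturbed optimum, and $\mathcal B=\mathcal X\setminus\{0,1\}$.

We first establish continuity. In either example, the vectors $(v(x,s))_{x\ne0}$ for $s\in\{0,2,3,4\}$ affinely span $\mathbb R^{|\mathcal X|-1}$. The distribution $U^\star(\cdot|0)$ writes the origin as a strictly positive convex combination of them. So $B$ can be any sufficiently small matrix whose row $0$ vanishes. Consequently the matrices $A_U(\cdot,\cdot,1)=(B-B^{\mathsf T})/30$ cover a ball about zero in the space of antisymmetric matrices. This image is convex, so it contains a fixed smaller ball after every sufficiently small perturbation.

A kernel that symmetrizes a given set of pairs before the perturbation can therefore be made to do so afterward, by mixing in another kernel with vanishing weight. Conversely, limits of such kernels symmetrize the same pairs. Thus these sets of kernels converge as the perturbation vanishes. So does $\mathcal P(\mathcal S,\Lambda)$, and hence $\Lambda_2$ and $I$ converge uniformly. It follows that $C_r$ converges, and, by mixing with $P^\circ$, that $C$ converges. By uniqueness of $P^\star$, for each neighborhood $\mathcal O$ of $P^\star$ there is $c>0$ such that, for all sufficiently small perturbations,
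$$I(P)\le C-c\quad\text{on }\mathcal F\setminus\mathcal O.\tag{22}$$

Next we prove (11) for the perturbed channel. Let $P\in\mathcal F\cap\mathcal O$ have $\beta=P(\mathcal B)>0$. Define a distribution on $\{0,1\}$ by
$$P'(0)=P(0)+2\beta,\qquad P'(1)=P(1)-\beta.$$
Let $U'$ and $Q'$ attain $\Lambda_2(P')$ and $I(P')$. If $\mathcal O$ and the perturbation are small, then by compactness $U'$ and $Q'$ are close to minimizers for the unperturbed channel at $P^\star$. Every such minimizing kernel has $\lambda_0=0$, $\lambda_1=20$, and $\lambda_x\ge-18$ for $x\in\mathcal B$. The only such state distribution is the constant state $0$.

At these limit points, consider derivatives in the direction $(P'-P)/\beta$. That of the kernel's cost is at least $20-18=2$. That of the mutual information, which is the right side of (15), is $d(1)-3d'(u_0)\ge\frac25d(1)$. Since $W$ is positive, both derivatives are continuous in all the data. They therefore remain above a positive constant along the segment from $P$ to $P'$. Hence
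$$\Lambda_2(P')=\ell(P',U')\ge\ell(P,U')\ge\Lambda,$$
so $P'\in\mathcal F$, and
$$C\ge I(P',Q'W)\ge I(P,Q'W)+c\beta\ge I(P)+c\beta.$$
Together with (22), this proves (11) for the set $\mathcal B$.

All optimal distributions of the perturbed channel therefore have support $\{0,1\}$ and lie near $P^\star$. On distributions over $\{0,1\}$, the function $I$ is strictly concave, because every $QW$ with $Q\in\mathcal P(\mathcal S,\Lambda)$ has distinct rows $0$ and $1$. So the optimum is unique, and the perturbed channel is regular. Finally, the strict inequality $C<C_r$ persists by continuity, as does the inequality $\Lambda_1<\Lambda$ at the optimum in Example 1, or $\Lambda_0<\Lambda$ in Example 2. In Example 2 only one letter is unused, so $\Lambda_1=\Lambda_2\ge\Lambda$ at the optimum. Corollary 7 now gives the stated orders. ∎
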